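# SHARP MESH THRESHOLDS FOR THE RELAXATION PROPERTY IN A HYPERBOLIC COEFFICIENT INVERSE PROBLEM OF SMALL CONTRAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation property says that a mesh refinement moves the finite element minimizer of a Tikhonov functional closer to the regularized solution. We determine how fine the mesh must be for this in the Coefficient Inverse Problem for $c(x)u_{tt}=\Delta u$ with one mollified point source or plane wave. We work with exact data on a long time interval, a constant first guess and the limit of small contrast, on shape regular meshes of a convex polytope with finitely many edge directions. Let $L=\ln(1/\alpha)$, where $\alpha$ is the regularization parameter. If the element size is at most a small multiple of $L^{-2}$, suitably graded to $L^{-3}$ at the boundary, then the minimizer is a nearly best approximation of the regularized solution. Both exponents are sharp. If a sufficiently coarse mesh is refined to a small size $h\ge CL^{-2}$ in one interior ball, then the error can grow by a factor of order at least $h^{-1/2}$, however the mesh is refined outside the ball. For uniform meshes, the logarithm of the worst amplification relative to the initial mesh has the order $\min(hL^3,h^{-1/2})$, up to an additive constant. One uniform refinement can multiply the error by a power of $1/\alpha$.

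**Key words.** ill-posed problems, coefficient inverse problem, adaptivity, relaxation property, lower bounds

**AMS subject classifications.** 65M32, 65J20, 35R30

## 1. Introduction.

We find the limits of the relaxation property for the Coefficient Inverse Problem (CIP) studied by Beilina, Klibanov and Kokurin [4]. In this CIP the coefficient of the equation $c(x)u_{tt}=\Delta u$ is recovered from boundary measurements of a single wave. Let $c_\alpha$ be the regularized solution, and let $c_n$ be the minimizer of the Tikhonov functional after $n$ mesh refinements. Relaxation is the estimate

$$\|c_{n+1}-c_\alpha\|\le r\|c_n-c_\alpha\|,\quad r\in(0,1), \tag{1.1}$$

in the $L_2$ norm. Theorems 4.2 and 7.4 of [4] give conditions under which some refinement satisfies (1.1). For a fixed a priori bound on the solution, they require a mesh size $h=O(\alpha^{7/2})$. Theorem 5.2 of the later paper [3] requires $h=O(\alpha^2)$ and a sufficiently fine next mesh. The classical conditions for discretized linear problems [13] also lead to powers of $\alpha$.

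Two questions arise. **(A)** Can a refinement really increase the error in this CIP? **(B)** If so, which mesh size prevents it? We answer both in the limit of small contrast, under the assumptions of section 2. Let $L=\ln(1/\alpha)$, and let $C$ and $\gamma$ denote large and small positive constants. We obtain three results.

**(1)** Suppose that the elements have size at most $\eta L^{-2}$, graded to $\eta L^{-3}$ at the boundary, with $\eta$ small. Then the error is at most $1+C\eta$ times the best approximation error. Hence a refinement which reduces the latter by a factor $q<(1+C\eta)^{-1}$ satisfies (1.1) (Theorem 4.1).

**(2)** The bound $\eta L^{-2}$ cannot be replaced with $CL^{-2}$, even in one interior ball. Let $CL^{-2}\le h\le\gamma$, and refine a mesh with elements larger than $Ch$ so that the elements in that ball have size comparable with $h$. Then the error can grow by the factor $\gamma h^{-1/2}$, no matter how the mesh is refined elsewhere (Theorem 5.1). This is the main result.

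**(3)** For uniform meshes we estimate the worst amplification from both sides (Theorem 6.1). This shows that the size $L^{-3}$ in (1) is also sharp, and that one uniform refinement can multiply the error by $\alpha^{-\gamma}$.

Result (2) comes from the use of a single source. A coefficient which oscillates across the rays with wave number $k$ leaves a trace of only $\exp(-\gamma k^{2/3})$ in the data. On the other hand, every finite element function of unit norm on a mesh of size $h$ leaves a trace of at least $\exp(-Ch^{-1/2})$, because the nodes scatter the wave. For $k\approx Ch^{-3/4}$ the oscillation is well resolved by the mesh, yet it is much less visible than its own interpolation error. If the exact coefficient is this small interpolation error, then the refined mesh explains the data by the large interpolant.

We now describe related work. Seidman [15] showed that least squares projection methods can diverge. Natterer [12] gave stability conditions suited to finitely smoothing operators; see Kindermann [10] for the general theory. Gevrey regularity was used to prove instability of inverse problems in [5,11]. These works do not estimate the ratio in (1.1) for a CIP.

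The anisotropy used in (2) is familiar from diffraction tomography [7]. We also use a conformal transformation of Bateman [2] and band limited interpolation in the manner of Kahane [9]. Result (3) is a form of the Runge phenomenon. Its proof follows the ideas of Coppersmith and Rivlin [6] and of Platte, Trefethen and Kuijlaars [14], who treat point samples on an interval; see also [1].

Section 2 states the problem. Section 3 studies the linearized forward operator. Results (1), (2) and (3) are proved in sections 4, 5 and 6. Section 7 discusses their scope.

## 2. The Framework.

### 2.1. The CIP and the Tikhonov functional.

Write $x=(x_1,x')\in\mathbb R^m$ and fix $0<\theta<R_0$. Let $\Omega_1$ be a smooth convex domain with $\overline\Omega_1\subset\{x_1>\theta,\ |x|<R_0\}$. Let $\sigma$ be an open convex polytope with $\overline\sigma\subset\Omega_1$. Fix $T>5R_0$ and $\zeta\in C^\infty[0,T]$ with $\zeta=1$ on $[0,5R_0]$. Put $Q_T=\Omega_1\times(0,T)$ and $S_T=\partial\Omega_1\times(0,T)$.

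The mollifier of [4] has the profile $\delta_\theta(s)=C_\theta\exp(1/(s^2-\theta^2))$ for $|s|<\theta$, and $\delta_\theta(s)=0$ otherwise. The exact coefficient $c^*$ equals 1 outside $\sigma$ and generates the wave

$$c^*u^*_{tt}=\Delta u^*\ \text{ in }\mathbb R^m\times(0,T),\qquad u^*(x,0)=0,\quad u^*_t(x,0)=\delta_\theta(t_0(x)).$$

We consider two cases:

- **(I)** the point source: $m=3$ and $t_0(x)=|x|$;
- **(II)** the plane wave: $m=2,3$ and $t_0(x)=x_1$.

Let $u(c)$ solve $cu_{tt}=\Delta u$ in $Q_T$ with zero initial data and $\partial_nu=\partial_nu^*$ on $S_T$. The Tikhonov functional of [4], with the first guess 1, is

$$J_\alpha(c)=\frac12\|\zeta(u(c)-u^*)\|^2_{L_2(S_T)}+\frac\alpha2\|c-1\|^2 .$$

Throughout, $0<\alpha\le1/e$ and $L=\ln(1/\alpha)$. We write $\|\cdot\|$ for $L_2$ norms, $\|\cdot\|_E$ for the norm of $L_2(E)$, and $(f,g)=\int fg$.

### 2.2. Meshes.

Fix a shape regularity constant and a finite set $\mathcal E$ of unit vectors. A conforming simplicial mesh of $\sigma$ is *admissible* if it is shape regular with this constant and each of its edges is parallel to a vector of $\mathcal E$. The standard uniform refinement and newest vertex bisection produce such families. We fix nested admissible meshes $\mathcal T_k$, $k\ge0$, whose elements have diameters comparable with $2^{-k}$, and call them uniform.

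Positive constants $C,\gamma$ may change from line to line. They depend on the objects fixed so far, but not on $\alpha$ or on the particular mesh.

For a mesh $\mathcal T$, let $M$ be the space of continuous piecewise linear functions vanishing on $\partial\sigma$, extended by zero. Let $P$ be the orthogonal projection of $L_2(\sigma)$ onto $M$. Primes refer to a refinement $\mathcal T'$. Let $e_z$ be the hat function of a node $z$ and $\sigma_z$ its support. The Poincaré inequality gives

$$\|g\|_{\sigma_z}\le C\frac{|(g,e_z)|}{\|e_z\|}+C\operatorname{diam}(\sigma_z)\|\nabla g\|_{\sigma_z}. \tag{2.1}$$

For an interior node the first term on the right is at most $C\|Pg\|_{\sigma_z}$.

### 2.3. The relaxation ratio.

As in [4], the exact and regularized solutions belong to a finite element space on a very fine mesh. Let $H\supset M'\supset M$ be the space of any conforming refinement of $\mathcal T'$, and let $c^*=1+\varepsilon b$ with $b\in H$. Let $c_M$ be any minimizer of $J_\alpha$ on $\{c\in1+M:\ |c-1|\le1/2\}$, and put $c_\alpha=c_H$. Define

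$$\operatorname{err}(M)=\lim_{\varepsilon\to0+}\frac{\|c_M-c_\alpha\|}{\varepsilon},\qquad R(\mathcal T,\mathcal T')=\sup\frac{\operatorname{err}(M')}{\operatorname{err}(M)} .$$

The limit exists by Lemma 3.3. The supremum is over all $H$ and all $b\in H$ with $\operatorname{err}(M)\neq0$. Thus every number below $R$ is exceeded by the ratio $\|c_{M'}-c_\alpha\|/\|c_M-c_\alpha\|$ of the nonlinear CIP, with exact data and an arbitrarily accurate first guess.

**Problem 2.1.** *Find the mesh sizes for which $R(\mathcal T,\mathcal T')$ stays close to 1, and estimate it for coarser meshes.*

## 3. The Linearized Operator.

For $c^*\equiv1$ the wave in $Q_T$ is $u_0=a_0(x)f(t-t_0(x))$. In case (I), $a_0=1/|x|$ and $f'(s)=-s\delta_\theta(s)/2$. In case (II), $a_0=1$ and $f'=\delta_\theta/2$.

For $G\in L_2(Q_T)$, let $w$ solve $w_{tt}-\Delta w=G$ with zero initial and Neumann data, and put $WG=\zeta w|_{S_T}$. By the energy estimate $W$ is bounded. Define

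$$K:L_2(\sigma)\to L_2(S_T),\qquad Kb=-W(b\,\partial_t^2u_0).$$

For a real or complex function $g$ put

$$|g|_*=\sup\{|(b,g)|:\ b\in L_2(\sigma)\text{ real},\ \|Kb\|\le1\}.$$

For real $g$ this is the least norm of a solution $\phi$ of $K^*\phi=g$, and it is infinite if there is no solution.

In the half space $t+x_1>0$ we introduce coordinates $(X,\tau)$ and a factor $\varkappa$:

$$\text{(I)}\quad X=\frac{(-1,x')}{t+x_1},\quad \tau=\frac{t^2-|x|^2}{t+x_1},\quad \varkappa=\frac1{t+x_1};$$

$$\text{(II)}\quad X=(t+x_1,x'),\quad \tau=t-x_1,\quad \varkappa=1 .$$

Direct differentiation shows that $Z=\varkappa U(X,\tau)$ solves the wave equation if and only if

$$\Delta'U=4\partial_{X_1}\partial_\tau U, \tag{3.1}$$

where $\Delta'$ is the Laplacian in $X'$. The front $t=t_0(x)$ lies in $\{\tau=0\}$. Put $X(x)=X(x,t_0(x))$ and $a(x)=a_0(x)\varkappa(x,t_0(x))$. Then $X(x)$ is an analytic diffeomorphism of $\{x_1>0\}$ onto its image, and $a$ is positive and analytic.

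**Lemma 3.1.** *Let $g$ be real and $|g|_*\le1$. Then $g(x)=a(x)U(X(x),0)$, where $U$ solves (3.1) near $X(\overline\sigma)\times\{0\}$. The derivatives of order $j$ of $U$ on this set, and those of $g$ on $\overline\sigma$, are bounded by $C^{j+1}j^{2j}$.*

**Proof.** Write $g=K^*\phi$ with $\|\phi\|\le1$. The function $\lambda=W^*\phi$ solves the wave equation in $Q_T$, since $W(w_{tt}-\Delta w)=0$ for $w\in C_0^\infty(Q_T)$. Hence

$$Z(x,s)=-\int f''(t-s)\lambda(x,t)\,dt$$

solves it in $\Omega_1\times(\theta,T-\theta)$, and $g(x)=a_0(x)Z(x,t_0(x))$. Since $\delta_\theta$ is of Gevrey order 2, $\|\partial_s^jZ\|\le C^{j+1}j^{2j}$. In particular, $Z$ is smooth by elliptic regularity.

Let $w(x,s)$ be a smooth solution of the wave equation. Multiplying the equation by $w$ times a squared cut-off, we obtain

$$\|\nabla_{x,s}w\|_{O_1}\le C\left(j\|w\|_{O_2}+\|w_s\|_{O_2}\right)$$

whenever $O_2$ contains the $\gamma/j$-neighborhood of $O_1$. Apply this $j$ times. On a fixed neighborhood of the front over $\overline\sigma$, each derivative of $Z$ of order $j$ then has $L_2$ norm at most

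$$C^j\sum_{i=0}^j\binom ji j^{j-i}\|\partial_s^iZ\|\le C^{j+1}j^{2j}.$$

The embedding theorem gives pointwise bounds of the same form. Such bounds are preserved by analytic changes of variables and by analytic factors. $\square$

Let $n\ge1$ be an integer, $0<\varepsilon_0\le1$ and $\ell=\varepsilon_0/n$. Let $E\subset\overline\sigma$ be convex with $\operatorname{diam}E\le C\ell$. By Lemma 3.1, a Taylor polynomial $q$ of $g$ of degree $n$ satisfies

$$|g-q|+|\nabla(g-q)|\le(C\varepsilon_0)^n|g|_*\quad\text{on }E, \tag{3.2}$$

with $C$ independent of $\varepsilon_0$.

**Lemma 3.2.** *Let $\Gamma=\{\xi\in\mathbb R^m:\ \xi_1>1,\ |\xi'|<\xi_1\}$. Then*

$$|ae^{i\xi\cdot X}|_*\le\exp(C|\xi|^{1/2}),\quad \xi\in\Gamma. \tag{3.3}$$

*In particular, $K$ is injective.*

**Proof.** *Step 1.* Let $\Phi(p)=\int f''(s)e^{ps}ds$ and $\beta=1/(2\theta)$. Integration by parts and the substitution $s=\theta-y$ give

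$$\Phi(p)=pe^{p\theta}\int_0^{2\theta}e^{-py-\beta/y}A(y)\,dy .$$

Here $A$ is bounded on $[0,2\theta]$, holomorphic for $|y|<2\theta$, and $A(0)\neq0$.

Let $\operatorname{Re}p>0$. Replace $[0,\theta]$ with the segment $\arg y=-\frac12\arg p$, $|y|\le\theta$, followed by an arc of $|y|=\theta$. The arc and $[\theta,2\theta]$ contribute $O(e^{-\theta\operatorname{Re}p})$ to the integral. On the segment put $y=\rho\sqrt{\beta/p}$, so that the exponent becomes $-\sqrt{\beta p}(\rho+1/\rho)$. By Laplace's method the segment contributes

$$(A(0)+o(1))\sqrt{\pi\beta/p}\,(\beta p)^{-1/4}e^{-2\sqrt{\beta p}},\quad |p|\to\infty,$$

uniformly in $\arg p$. Hence $|\Phi(p)|\ge1$ on the curve $\mathcal C=\{p\ne0:\operatorname{Re}p=C_0|p|^{1/2}\}$ if $C_0$ is large.

*Step 2.* Let $|\vartheta|=1$. Choose a smooth $\chi_0$ equal to 1 on $(-\infty,3R_0]$ and to 0 on $[4R_0,\infty)$. The wave $z=e^{p(t-\vartheta\cdot x)}\chi_0(t-\vartheta\cdot x)$ vanishes in $\Omega_1$ for $t\ge5R_0$. Green's formula gives

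$$\int_{S_T}Kb\,\partial_nz=-\int_{Q_T}b\,z\,\partial_t^2u_0=-\Phi(p)\left(b,a_0e^{p(t_0-\vartheta\cdot x)}\right).$$

Therefore $|a_0e^{p(t_0-\vartheta\cdot x)}|_*\le\exp(C|p|^{1/2})$ for $p\in\mathcal C$.

Now let $\omega\ge1$, and let $G$ be supported in a fixed interval and satisfy

$$|G^{(j)}|\le C^{j+1}\omega^3(\omega+j^{3/2})^j,\quad j\ge0. \tag{3.4}$$

For $\operatorname{Re}p\ge0$ its two-sided Laplace transform is bounded by $C\omega^3e^{C\operatorname{Re}p}$. For $|p|\ge C\omega$, integration by parts gives the additional factor $\exp(-\gamma|p|^{2/3})$. Moving the contour of the inverse transform to $\mathcal C$, we obtain

$$|a_0G(t_0-\vartheta\cdot x)|_*\le\exp(C\omega^{1/2}). \tag{3.5}$$

*Step 3.* Let $\xi\in\Gamma$, $\omega=|\xi|$ and $Z=\varkappa\exp(i\xi\cdot X+i|\xi'|^2\tau/(4\xi_1))$. By (3.1), $Z$ solves the wave equation, and $a_0Z(x,t_0(x))=ae^{i\xi\cdot X(x)}$.

In case (II), $Z$ is a plane wave of frequency at most $2\omega$. Multiply its profile by a fixed cut-off of Gevrey order $3/2$ and apply (3.5).

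In case (I), consider for $x\in\overline\sigma$ the light cone with apex $(x,|x|)$ and base in the plane $t=R_0$. These cones lie in $\{t+x_1\ge2\theta\}$. Multiply the Cauchy data of $Z$ at $t=R_0$ by a fixed cut-off of Gevrey order $3/2$, compactly supported in $\{x_1>-R_0\}$ and equal to 1 near all the bases. Call the products $z_0,z_1$. The free wave with these data coincides with $Z$ at each apex. By the Radon inversion formula it equals $\int_{|\vartheta|=1}G_\vartheta(t-\vartheta\cdot x)\,d\vartheta$, where

$$G_\vartheta(R_0-s)=-\frac1{8\pi^2}\left(\partial_s^2\mathcal Rz_0-\partial_s\mathcal Rz_1\right)(s,\vartheta)$$

and $\mathcal R$ is the Radon transform. Cauchy's estimates on polydiscs of radius $\gamma\min(1,j/\omega)$ bound the derivatives of $Z$ of order $j\ge1$ by $C^{j+1}(\omega+j)^j$ on the support of the cut-off. Hence $G_\vartheta$ satisfies (3.4), and (3.5) gives (3.3).

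Finally, if $Kb=0$, then the entire function $\xi\mapsto(b,ae^{i\xi\cdot X})$ vanishes on $\Gamma$. Hence $b=0$. $\square$

Put $\|y\|_\alpha^2=\|Ky\|^2+\alpha\|y\|^2$. Let $\Pi$ be the projection onto $M$ which is orthogonal for this norm. Let $\Lambda(\mathcal T)$ be the norm of $I-\Pi$ in $L_2(\sigma)$.

**Lemma 3.3.** *There is a linear bijection $b\mapsto y$ of $H$ such that $c_\alpha=1+\varepsilon y+o(\varepsilon)$ and $c_M=1+\varepsilon\Pi y+o(\varepsilon)$. Consequently,*

$$R(\mathcal T,\mathcal T')=\sup_{y\in L_2(\sigma)\setminus M}\frac{\|y-\Pi'y\|}{\|y-\Pi y\|},\qquad \frac{\Lambda(\mathcal T')}{\Lambda(\mathcal T)}\le R(\mathcal T,\mathcal T')\le\Lambda(\mathcal T')\le\frac C{\sqrt\alpha}. \tag{3.6}$$

**Proof.** Let $c=1+\varepsilon v$, with $v$ in a bounded subset of $H$, and let $w=u(c)-u^*$. Then

$$(c^*\partial_t^2-\Delta)(u^*-u_0)=-\varepsilon b\,\partial_t^2u_0,\qquad (c\,\partial_t^2-\Delta)w=-\varepsilon(v-b)u^*_{tt}.$$

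The first equation holds in the whole space. The second holds in $Q_T$ with zero Neumann data. Both solutions vanish for small $t$. Differentiating in $t$ and using energy estimates, we see that each of their time derivatives is $O(\varepsilon)$ in $L_2$. Hence $\zeta w|_{S_T}=\varepsilon K(v-b)+O(\varepsilon^2)$, and

$$2\varepsilon^{-2}J_\alpha(1+\varepsilon v)\to\|K(v-b)\|^2+\alpha\|v\|^2 \tag{3.7}$$

locally uniformly. The rescaled minimizers are bounded, since $J_\alpha(c_M)\le J_\alpha(1)=O(\varepsilon^2)$. So they converge to the unique minimizer of the limit on $M$.

Let $y$ minimize the limit on $H$. Then the limit equals $\|v-y\|_\alpha^2+\text{const}$ on $H$, and its minimizer on $M$ is $\Pi y$. If $y=0$, then $Kb=0$, so $b\mapsto y$ is a bijection. The union of the spaces $H$ is dense in $L_2(\sigma)$, which gives the formula for $R$. The inequalities follow from this formula, from $I-\Pi'=(I-\Pi')(I-\Pi)$, and from $\sqrt\alpha\|y\|\le\|y\|_\alpha\le C\|y\|$. $\square$

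**Lemma 3.4.** *Suppose that $|(y,g)|\le A\|Pg\|+\delta|g|_*$ for all $g$ in the range of $K^*$. Then there is $w\in M$ with $\|w\|\le A$ and $\|K(y-w)\|\le\delta$.*

**Proof.** The closed convex set $\{Kw+\phi':\ w\in M,\ \|w\|\le A,\ \|\phi'\|\le\delta\}$ has the support function $A\|PK^*\phi\|+\delta\|\phi\|$. This majorizes $(Ky,\phi)$. Hence the set contains $Ky$. $\square$

## 4. Relaxation on Graded Meshes.

Let $d(x)=\operatorname{dist}(x,\partial\sigma)$, and for $n\ge1$ put

$$\varrho_n(x)=\min\{n^{-2},\ n^{-3}+n^{-3/2}d(x)^{1/2}\}.$$

**Lemma 4.1.** *For every integer $n\ge1$ and every $g$ in the range of $K^*$,*

$$\|\varrho_n\nabla g\|\le C(\|g\|+e^{-n}|g|_*).$$

**Proof.** Fix $\varepsilon_0$ so that the right side of (3.2) is at most $e^{-n}|g|_*$. Take a maximal $\ell$-separated set $\{x^i\}\subset\sigma$. The convex sets $E_i=\sigma\cap\{|x-x^i|<2\ell\}$ have bounded overlap, and each contains a ball of radius $\gamma\ell$.

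Let $q$ be a polynomial of degree at most $n$. On a chord of $E_i$ of direction $\vartheta$ and length at least $\gamma\ell$, the $L_2$ inequalities of Markov and Bernstein give

$$\int\left(\ell^2n^{-4}+\ell n^{-2}\operatorname{dist}(x,\partial E_i)\right)|\partial_\vartheta q|^2\le C\int q^2 .$$

Integrate over all such chords and all directions. At each point of $E_i$ the directions of such chords contain a spherical cap of fixed size. Hence the same inequality holds on $E_i$ with $\nabla q$ in place of $\partial_\vartheta q$.

For $|x-x^i|\le\ell$ we have $\operatorname{dist}(x,\partial E_i)\ge\min(\ell,d(x))$, so the weight is at least $\gamma\varrho_n^2$. It remains to use (3.2) and to sum over $i$. $\square$

**Theorem 4.1.** *Let $0<\eta\le\gamma$. Let $\mathcal T$ be an admissible mesh such that*

$$\operatorname{diam}S\le\eta\varrho_L(x)\quad\text{for every element }S\text{ and every }x\in S. \tag{4.1}$$

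*Then $\Lambda\le1+C\eta$ for $\mathcal T$ and for each of its refinements. Consequently, $R\le1+C\eta$ for every refinement step which ends at one of these meshes. If such a step satisfies $\operatorname{dist}(y,M')\le q\operatorname{dist}(y,M)$, with $y$ from Lemma 3.3, then*

$$\operatorname{err}(M')\le(1+C\eta)\,q\,\operatorname{err}(M).$$

**Proof.** Let $g$ be in the range of $K^*$, and let $g_z$ be its mean on $\sigma_z$. Approximate $g$ by $\sum g_ze_z$, summed over the interior nodes. Elements touching $\partial\sigma$ have diameter at most $\eta L^{-3}$. The Poincaré and trace inequalities therefore give

$$\|g-Pg\|^2\le C\eta^2\|\varrho_L\nabla g\|^2+C\|g\|^2_{\{d\le\eta L^{-3}\}}\le C\eta^2\|\varrho_L\nabla g\|^2+C\eta L^{-3}\|g\|\|g\|_{H^1}.$$

Since $\varrho_L\ge L^{-3}$, Lemma 4.1 with $n=\lceil L\rceil$ yields

$$\|g-Pg\|\le C\sqrt\eta\,(\|g\|+\alpha|g|_*). \tag{4.2}$$

This remains true when $M$ is enlarged, and it is the only property of the mesh used below.

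Put $\mathcal A=K^*K+\alpha I$ and $\mathcal B=K^*K\mathcal A^{-1}$. Then $\mathcal B$ is self-adjoint, $\|\mathcal B\|\le1$ and $|\mathcal Bv|_*\le\alpha^{-1/2}\|v\|$. By (4.2),

$$\|\mathcal B(I-P)\|=\|(I-P)\mathcal B\|\le C\sqrt\eta .$$

Let $w=y-\Pi y$ and $v=\mathcal Aw/\alpha$. Then $Pv=0$ and $w=v-\mathcal Bv$. For small $\eta$ it follows that $\|v\|\le2\|w\|$ and $\|Pw\|\le\|\mathcal Bv\|\le C\sqrt\eta\|w\|$. Since $(I-P)w=(I-P)y$,

$$(1-C\eta)\|y-\Pi y\|^2\le\|y-Py\|^2 .$$

All assertions now follow from Lemma 3.3. $\square$

**Remark 4.1.** We have $\int_\sigma\varrho_L^{-m}\le CL^{2m}$. Thus a mesh whose element sizes are comparable with $\eta\varrho_L$ has $O(\eta^{-m}L^{2m})$ elements.

## 5. Failure of the Relaxation for Local Refinements.

Fix a ball $B$ with $\overline B\subset\sigma$. Constants may now depend on $B$. We write $\lambda B$ for the concentric ball with $\lambda$ times the radius. First, we construct the almost invisible coefficients.

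**Lemma 5.1.** *Fix a ball $B'\subset\sigma$. For every integer $n\ge1$ there is $\psi\in C_0^\infty(B')$ with*

$$\|\psi\|=1,\qquad \|\psi\|_{H^2}\le Cn^3,\qquad \|K\psi\|\le e^{-n}.$$

**Proof.** Fix a box $I_1\times I'\subset X(B')$. Choose cut-offs $\chi_1\in C_0^\infty(I_1)$ and $\chi_2\in C_0^\infty(I')$ which equal 1 on fixed open sets and whose derivatives of order $j\le4n$ are bounded by $(Cn)^j$; see [8, Theorem 1.4.2]. Let $k=An^{3/2}$ with a large constant $A$, and put

$$\Psi(X')=\chi_2(X')\cos kX_2,\qquad \mu_j=\|(\Delta')^j\Psi\|.$$

Then $\gamma\le\mu_0\le C$, $\mu_1\ge k^2\mu_0/2$ and $\mu_{2n}\le(Ck^2)^{2n}$. The sequence $\mu_j$ is logarithmically convex. Therefore

$$\mu_n\ge(k^2/2)^n\mu_0,\qquad \mu_{n+1}/\mu_n\le(\mu_{2n}/\mu_n)^{1/n}\le Ck^2 .$$

Let $G=\chi_1(X_1)(\Delta')^n\Psi$ and $\psi_0(x)=G(X(x))\,|\det\nabla X(x)|/a(x)$. Then $\|\psi_0\|\ge\gamma\mu_n$ and $\|\psi_0\|_{H^2}\le Ck^2\mu_n$.

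Let $|g|_*\le1$, and take $U$ from Lemma 3.1. By (3.1), $(\Delta')^nU=4^n\partial_{X_1}^n\partial_\tau^nU$. Hence

$$(\psi_0,g)=\int G(X)U(X,0)\,dX=(-4)^n\int\chi_1^{(n)}(X_1)\Psi(X')\,\partial_\tau^nU(X,0)\,dX .$$

The last expression is at most $(Cn^3)^n$ in modulus. Thus $\|K\psi_0\|\le(C/A^2)^n\|\psi_0\|$, with $C$ independent of $A$. Take $A$ large and normalize $\psi_0$. $\square$

Next, we show that an interior function can be made almost invisible by a finite element correction of comparable norm.

**Lemma 5.2.** *Suppose that the elements of an admissible mesh which meet $B$ have diameter at most $h\le\gamma$. For every $y\in L_2$ supported in $\frac12B$ there is $w\in M$ with*

$$\|w\|\le C\|y\|,\qquad \|K(y-w)\|\le e^{-\gamma/\sqrt h}\|y\|.$$

**Proof.** Let $B=\{|x-x^0|<r\}$. Put $\chi=\exp(1/(|x-x^0|^2-r^2))$ in $B$ and $\chi=0$ elsewhere. Let $|g|_*\le1$. By Lemma 3.1 the derivatives of $\chi g$ of order $n\ge1$ are bounded by $(Cn^2)^n$. Splitting its Fourier transform at a large multiple of $n^2$, we obtain

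$$\|\nabla(\chi g)\|\le Cn^2(\|\chi g\|+e^{-n}).$$

On the set $\{\chi\ge e^{-2n}\}$ we have $|\nabla\chi|\le Cn^2\chi$. If $hn^2$ is small, then $\chi$ varies by at most a factor 2 on every patch $\sigma_z$ meeting $\{\chi\ge e^{-n}\}$. In particular, these nodes are interior. Multiply (2.1) by $\chi(z)$, square, and sum over these nodes. Since $|g|\le C$ on the remaining set,

$$\|\chi g\|\le C\|Pg\|+Chn^2\|\chi g\|+Ce^{-n}.$$

Take $n=\lfloor\gamma h^{-1/2}\rfloor$ and absorb the middle term. Since $\chi\ge\gamma$ on $\frac12B$, Lemma 3.4 applies. $\square$

We now show that the nodes are visible. Let $D=\prod_{l\in\mathcal E}(l\cdot\nabla)^2$, and let $\kappa$ be the order of $D$.

**Lemma 5.3.** *Fix open sets $O'\Subset O\Subset\{x_1>0\}$ and an integer $N$. Suppose that the nodes of an admissible mesh which lie in $O$ are $h$-separated, $h\le1$. Then for $v\in M$ and $\Psi\in C_0^\infty(O')$,*

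$$|(v,D\Psi)|\le\|\Psi\|_{C^\kappa}\left(e^{C/\sqrt h}\|Kv\|+Ch^N\|v\|\right).$$

**Proof.** Near any point other than a vertex, the indicator of a simplex is invariant along one of its edges. Hence $D$, applied to this indicator times a linear function, vanishes off the vertices. So $Dv$ is a distribution of order at most $\kappa$ supported at the nodes. Thus $(v,D\Psi)$ depends only on the derivatives of $\Psi$ of order at most $\kappa$ at the nodes.

Let $\|\Psi\|_{C^\kappa}=1$. Monomials are linearly independent on $\Gamma$. Therefore there are Schwartz functions $\rho_\beta$, $|\beta|\le\kappa$, whose Fourier transforms are supported in a compact set $E\subset\Gamma$ and which satisfy $\partial^{\beta'}\rho_\beta(0)=\delta_{\beta\beta'}$ for $|\beta'|\le\kappa$. Put $\omega=A/h$ and

$$G(X)=\sum_{z\in O}\sum_{|\beta|\le\kappa}s_{z\beta}\,\rho_\beta(\omega(X-X(z))).$$

We require that $G\circ X-\Psi$ vanish at the nodes in $O$ together with its derivatives of order at most $\kappa$.

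The points $\omega X(z)$ are $\gamma A$-separated. For a large constant $A$, the matrix with entries $(\partial^{\beta'}\rho_\beta)(\omega X(z')-\omega X(z))$ therefore differs from the identity by at most $1/2$ in the maximum row sum norm. So the requirement can be met with $|s_{z\beta}|\le C$. Then $\widehat G$ is supported in $\omega E$ and $\|\widehat G\|_{L_1}\le Ch^{-m}$.

Fix $\chi\in C_0^\infty(O)$ equal to 1 on $O'$. Then

$$(v,D\Psi)=(v,D(\chi\,G\circ X))=(v,a\,G_1\circ X),\qquad G_1=\sum_{|\beta|\le\kappa}\chi_\beta\,\partial^\beta G,$$

with fixed functions $\chi_\beta\in C_0^\infty$. Let $E'\subset\Gamma$ be a compact neighborhood of $E$. We have $\|\widehat G_1\|_{L_1}\le Ch^{-m-\kappa}$. Since $\widehat\chi_\beta$ decays rapidly, the $L_1$ norm of $\widehat G_1$ outside $\omega E'$ is at most $Ch^N$.

Now insert the Fourier integral of $G_1$. On $\omega E'$ use (3.3). Elsewhere use $|(v,ae^{i\xi\cdot X})|\le C\|v\|$. $\square$

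To apply this lemma, orient the vectors of $\mathcal E$ so that they lie in one open half space. For $t>0$, let $D_t$ be the product over $l\in\mathcal E$ of the squares of the difference operators $\psi\mapsto\psi-\psi(\cdot-tl)$. It has two properties:

- $D_t\psi-\psi$ is a fixed linear combination of translates of $\psi$ by vectors of length between $\gamma t$ and $Ct$;
- $D_t\psi=D\Psi$, where $\Psi$ is the convolution of $\psi$ with a positive measure of mass $t^\kappa$ supported in $\{|x|\le Ct\}$.

**Lemma 5.4.** *If all elements of an admissible mesh have diameter at least $h$, $h\le1$, then $\|v\|\le e^{C/\sqrt h}\|Kv\|$ for all $v\in M$.*

**Proof.** Decreasing $h$ by a fixed factor, we may assume that it is small. Let $\|v\|=1$, so that $\|\nabla v\|\le C/h$. Mollification at scale $\gamma h$ gives $\widetilde v$ with $(v,\widetilde v)\ge1/2$ and $\|\widetilde v\|_{C^\kappa}\le Ch^{-\kappa-m}$.

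For a large fixed $t$ we have $\widetilde v=D_t\widetilde v=D\Psi$ on $\sigma$. Cut off $\Psi$ outside a fixed neighborhood of $\overline\sigma$. Lemma 5.3 with $N=\kappa+m+1$ gives $1/2\le e^{C/\sqrt h}\|Kv\|+Ch$. $\square$

**Theorem 5.1.** *Fix the ball $B$ and a number $A_0\ge1$. There are constants $C,\gamma>0$ with the following property. Let $CL^{-2}\le h\le\gamma$. Let $\mathcal T$ be an admissible mesh all of whose elements have diameter at least $Ch$. Let $\mathcal T'$ be any admissible refinement whose elements meeting $B$ have diameters in $[h/A_0,h]$. Then*

$$R(\mathcal T,\mathcal T')\ge\gamma h^{-1/2}.$$

*In particular, $R(\mathcal T,\mathcal T')$ is at least a constant multiple of $\ln(1/\alpha)$ for $h=CL^{-2}$.*

**Proof.** Fix a small $t$, and then a small ball $B'\subset\frac14B$ concentric with $B$. We choose them so that, for every $\widetilde\psi$ supported in $2B'$, we have $D_t\widetilde\psi=\widetilde\psi$ on $2B'$ and $D_t\widetilde\psi=D\Psi$ with $\Psi$ supported in $\frac12B$.

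Take $\psi$ from Lemma 5.1 with $n=\lceil A_1/\sqrt h\rceil$. The constant $A_1$ is chosen below. For small $h$,

$$\|\psi\|_{H^2}\le CA_1^3h^{-3/2},\qquad \|\nabla\psi\|\le CA_1^{3/2}h^{-3/4}\le h^{-1}.$$

Let $\widetilde\psi$ be the mollification of $\psi$ at scale $h/2$, and put $\psi^\sharp=D_t\widetilde\psi$. Then $(\psi,\psi^\sharp)\ge1/2$ and $\|\psi^\sharp\|\le C$. The nodes of $\mathcal T'$ in $B$ are $\gamma h$-separated. Lemma 5.3 with $O=B$ gives

$$|(v,\psi^\sharp)|\le e^{C_1/\sqrt h}\|Kv\|+Ch\|v\|,\quad v\in M', \tag{5.1}$$

where $C_1$ does not depend on $A_1$. Set $A_1=C_1+1$. By the hypothesis on $h$ we may assume $L\ge2A_1/\sqrt h$.

*The error on the refined mesh is large.* Let $v=\Pi'\psi$. Then $\|Kv\|\le\|\psi\|_\alpha\le2e^{-A_1/\sqrt h}$. By (5.1),

$$\tfrac12\le(\psi-v,\psi^\sharp)+(v,\psi^\sharp)\le C\|\psi-v\|+2e^{-1/\sqrt h}+Ch(1+\|\psi-v\|).$$

Hence $\|\psi-\Pi'\psi\|\ge\gamma$ for small $h$.

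Let $y_0$ be the difference between $\psi$ and its nodal interpolant on $\mathcal T'$. It is supported in $\frac12B$, and $\|y_0\|\le Ch^2\|\psi\|_{H^2}\le C\sqrt h$. Apply Lemma 5.2 to $y_0$ on $\mathcal T'$, and put $y=y_0-w$. With a constant $\gamma_1\in(0,1)$,

$$\|y\|\le C\sqrt h,\qquad \|y\|_\alpha\le C\sqrt h\,e^{-\gamma_1/\sqrt h}.$$

Since $y-\psi\in M'$, we have

$$\|y-\Pi'y\|=\|\psi-\Pi'\psi\|\ge\gamma. \tag{5.2}$$

In particular, $y\notin M$.

*The error on the coarse mesh is small.* Suppose that the elements of $\mathcal T$ have diameter at least $A_2h$. For a large constant $A_2$, Lemma 5.4 gives

$$\|\Pi y\|\le e^{C/\sqrt{A_2h}}\|K\Pi y\|\le e^{\gamma_1/\sqrt h}\|y\|_\alpha\le C\sqrt h .$$

Thus $\|y-\Pi y\|\le C\sqrt h$. Together with (5.2) and (3.6), this proves the theorem. $\square$

**Remark 5.1.** The same loss occurs in the distance to the exact coefficient. The minimizer of the right side of (3.7) on $M$ is $\Pi b-\alpha(P\mathcal A|_M)^{-1}Pb$, and the last term has norm at most $\|b\|$. Choose $H$ and $b\in H$ with $b$ sufficiently close to the function $y$ just constructed. For small $\varepsilon$, the first guess, $c_M$ and $c_\alpha$ are then all within $C\varepsilon\sqrt h$ of $c^*$, whereas $\|c_{M'}-c^*\|\ge\gamma\varepsilon$.

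## 6. Uniform Refinements.

In this section the mesh is $\mathcal T_k$ and $h=2^{-k}$.

**Lemma 6.1.** *Let $u(s)$ be a polynomial of degree at most $N$ with zeros of order at least $\mu\ge1$ at $\pm1$. Then, in $L_2(-1,1)$,*

$$\|u/(1-s^2)\|\le(N/\mu)^2\|u\|,\qquad \|u'\|\le2N^2\mu^{-1}\|u\|.$$

**Proof.** Let $\nu\ge1$ be an integer and $v=(1-s^2)^{\nu/2}q$, with $\deg q\le N-\nu$. Expansion in associated Legendre functions gives

$$\int_{-1}^1\left[(1-s^2)v'^2+\frac{\nu^2v^2}{1-s^2}\right]ds\le N(N+1)\|v\|^2 .$$

Apply this to $u$ with $\nu=2\mu$. Then apply it to $u/\sqrt{1-s^2}$ and to $\sqrt{1-s^2}\,u'$ with $\nu=2\mu-1$. $\square$

**Lemma 6.2.** *Let $n\ge1$ be an integer with $hn^2\le\gamma$. Then every $g$ in the range of $K^*$ satisfies*

$$\|g\|\le Ce^{Chn^3}\|Pg\|+e^{-n}|g|_* .$$

**Proof.** Let $\ell=\varepsilon_0/n$. Until the last step, constants do not depend on $\varepsilon_0$. Every point of a closed simplex has a relative neighborhood which is a parallelepiped. Hence a simplex is a finite union of parallelepipeds. Applying this to a uniform mesh of size comparable with $\ell$, we cover $\overline\sigma$, with bounded overlap, by parallelepipeds $E\subset\overline\sigma$ of bounded distortion and size comparable with $\ell$.

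Fix one of them, with affine coordinates $s\in[-1,1]^m$, and take $q$ from (3.2). Put $\mu=\lceil An^2h/\ell\rceil$ with a large constant $A$. We assume $hn^2\le\varepsilon_0/A$, so that $\mu\le n$. Let $j=\lceil2n/\mu\rceil$, and define a polynomial $r$ of degree $2j-2$ by

$$r(\cos\varphi)=1-\left(\frac{\sin j\varphi}{j\sin\varphi}\right)^2 .$$

It vanishes at $\pm1$, and on $(-1,1)$ it satisfies

$$\gamma\min\{1,j^2(1-s^2)\}\le r\le1,\qquad |r'|\le Cr/(1-s^2).$$

The last bound follows from Markov's inequality where $j^2(1-s^2)\le1$, and by differentiation elsewhere.

Put $w=\prod_ir(s_i)^\mu$. The degree of $wq$ in each variable is at most $5n$. By Lemma 6.1,

$$\|wq/(1-s_i^2)\|_E\le C(n/\mu)^2\|wq\|_E,\qquad \|w\nabla_sq\|_E\le Cn^2\mu^{-1}\|wq\|_E. \tag{6.1}$$

Let $E^\circ$ be the part of $E$ where $1-s_i^2\ge C_2\mu h/\ell$ for all $i$. For large $C_2$, every patch meeting $E^\circ$ lies in the interior of $E$, and $w$ varies on it by at most a factor 2. On these patches use (2.1) and the second inequality of (6.1). On $E\setminus E^\circ$ use the first one. We obtain

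$$\|wq\|_E\le C(\|Pg\|_E+\|g-q\|_E)+\frac{Chn^2}{\ell\mu}\|wq\|_E .$$

For large $A$ the last term can be absorbed.

We now remove the weight one factor at a time. Let $u$ have degree at most $5n$ and zeros of order at least $\nu$ at $\pm1$, where $1\le\nu\le\mu$. By Lemma 6.1,

$$\|u/r\|\le C\|u\|+Cj^{-2}\|u/(1-s^2)\|\le C(\mu/\nu)^2\|u\|.$$

Since $\mu^\mu/\mu!\le e^\mu$, it follows that $\|q\|_E\le C^\mu\|wq\|_E$. Summation over $E$ and (3.2) give

$$\|g\|\le C^\mu\left(\|Pg\|+(C\varepsilon_0)^n|g|_*\right).$$

Finally, recall that $\mu\le n$ and fix $\varepsilon_0$ small. $\square$

**Lemma 6.3.** *Let $n$ be a positive integer with $hn^2\le1$ and $hn^3\ge C$. There is a real function $g$ with*

$$\|g\|=1,\qquad \|Pg\|\le e^{-hn^3},\qquad |g|_*\le e^{Cn}.$$

**Proof.** Let $x^0$ be a vertex of $\sigma$ and $X^0=X(x^0)$. There is a unit vector $\nu$ with $\nu\cdot(X-X^0)\ge\gamma|X-X^0|$ on $X(\sigma)$ near $X^0$. Let $\varepsilon_1$ be a small constant, and put

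$$p=\lceil hn^3\rceil\le n,\qquad \rho=\varepsilon_1ph,\qquad \lambda=\varepsilon_1p/n,$$

$$Y=(X-X^0)/\rho,\qquad Q(Y)=\nu\cdot Y+\lambda^2|Y|^2 .$$

We take the constant in the hypothesis large in terms of $\varepsilon_1$. Then $p$ and $n$ are large. Since $\lambda^2/\rho\ge\varepsilon_1n$, we have $Q\ge\gamma|Y|$ on all of $\sigma$.

For a complex polynomial $q$ of degree at most $p$, define

$$G(Y)=q(Y)\left(\frac{\sin\sqrt{Q}}{\sqrt Q}\right)^{6p},\qquad g=a\,e^{40in^2X_1}G(Y).$$

At most $C(\gamma_0p+1)^m$ patches meet $\{|X-X^0|\le\gamma_0ph\}=\{|Y|\le\gamma_0/\varepsilon_1\}$. For a small constant $\gamma_0$ this number is less than $\binom{p+m}{m}$. So we can choose $q$ with $(g,e_z)=0$ for all these patches and with $\max_{|Y|\le1}|q|=1$. The extremal property of Chebyshev polynomials gives $|q|\le(2|Y|)^p$ for $|Y|\ge1$.

On the part of $\sigma$ where $|Y|\le1$ we have $0\le Q\le2$. Since $\rho\le1/n$, this part contains a ball of fixed radius in the variable $Y$. The same growth bound and Nikolskii's inequality yield $\|g\|\ge\gamma^p\rho^{m/2}$.

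On the rest of $\sigma$ we have $|g|\le C^p|Y|^{-2p}$. Hence the norm of $g$ over $\{|Y|\ge\gamma_0/\varepsilon_1\}$ is at most $(C\varepsilon_1)^p\rho^{m/2}$. Every $e_z$ with $(g,e_z)\ne0$ is supported in that set, and the nodal basis is $L_2$-stable. Therefore $\|Pg\|\le(C\varepsilon_1)^p\|g\|$, with $C$ independent of $\varepsilon_1$. Fix $\varepsilon_1$ so that $\|Pg\|\le\frac12e^{-p}\|g\|$.

It remains to estimate $|g|_*$. On $\mathbb R^m$ we have $Q\ge-1/(4\lambda^2)$. For $|Y|\le2/\lambda^2$ this gives

$$|G|\le(2/\lambda)^{2p}e^{3p/\lambda}\le e^{7p/\lambda}\le e^{Cn}.$$

For larger $|Y|$ we have $Q\ge|Y|$ and $|G|\le2^p|Y|^{-2p}$. Thus $\|G\|_{L_1}\le e^{Cn}$.

As a function of $X$, $G$ is entire of exponential type at most $6p\lambda/\rho\le12n^2$. By the Paley–Wiener theorem, the spectrum of $e^{40in^2X_1}G$ lies in $\Gamma\cap\{|\xi|\le52n^2\}$. Lemma 3.2 gives $|g|_*\le e^{Cn}$. Also $\|g\|\ge e^{-Cn}$, since $h\ge n^{-3}$. Take the larger of the real and imaginary parts of $g$ and normalize it. $\square$

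**Theorem 6.1.** *Let $\Xi_k=\min\{hL^3,h^{-1/2}\}$, where $h=2^{-k}$. Then for all $k\ge0$ and $0<\alpha\le1/e$,*

$$\gamma e^{\gamma\Xi_k}\le R(\mathcal T_0,\mathcal T_k)\le\Lambda(\mathcal T_k)\le e^{C\Xi_k}. \tag{6.2}$$

*For every sufficiently small $\alpha$ there is an index $k$, with $2^{-k}$ comparable with $L^{-2}$, such that*

$$\alpha^{-\gamma}\le R(\mathcal T_k,\mathcal T_{k+1})\le C\alpha^{-1/2}. \tag{6.3}$$

**Proof.** We first estimate $\Lambda(\mathcal T_k)$ from above, in three cases.

If $hL^3$ is below a small constant, apply Theorem 4.1 with $\eta=ChL^3$.

Suppose that this is not so, but $hL^2$ is below a small constant. Let $\|y\|=1$. Lemmata 6.2 and 3.4 with $n=\lceil L\rceil$ give $w\in M$ with $\|w\|\le e^{C\Xi_k}$ and $\|K(y-w)\|\le\alpha$. Hence

$$\|y-\Pi y\|\le\alpha^{-1/2}\|y-w\|_\alpha\le e^{C\Xi_k}.$$

In the remaining case $\Xi_k\ge\gamma h^{-1/2}$, and Lemma 5.4 gives $\|\Pi y\|\le e^{C/\sqrt h}\|y\|_\alpha\le e^{C\Xi_k}\|y\|$.

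We now estimate $\Lambda(\mathcal T_k)$ from below. Since $\Lambda\ge1$, we may assume that $\Xi_k$ is large. Put $N=\min(L,h^{-1/2})$, so that $\Xi_k=hN^3\le N$. Let $n=\lfloor\gamma_2N\rfloor$ with a small constant $\gamma_2$. For $\|y\|=1$, Lemmata 6.2 and 3.4 give $w\in M$ with $\|w\|\le Ce^n$ and $\|K(y-w)\|\le e^{-n}$. Hence

$$\|K(y-\Pi y)\|\le\|y-w\|_\alpha\le e^{-n}+Ce^{n-L/2}\le2e^{-n}.$$

Apply Lemma 6.3 with $\lfloor\gamma_3n\rfloor$ in place of $n$, where $\gamma_3$ is small. We obtain $g$ with $\|g\|=1$, $|g|_*\le e^{n/2}$ and $\|Pg\|\le e^{-\gamma\Xi_k}$. Then

$$1=(g-\Pi g,g)+(\Pi g,Pg)\le2e^{-n/2}+e^{-\gamma\Xi_k}\|\Pi g\|.$$

Thus $\Lambda(\mathcal T_k)\ge\gamma e^{\gamma\Xi_k}$. Since $\Xi_0\le1$, we have $\Lambda(\mathcal T_0)\le C$. Now (6.2) follows from (3.6).

Finally, let $k$ be the largest integer with $2^{k/2}\le L$. Then $\Xi_j=2^{j/2}$ for $j\le k$. For a large fixed $k_0$ and small $\alpha$, (3.6) and (6.2) give

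$$R(\mathcal T_{k-k_0},\mathcal T_k)\ge\gamma\exp\left((\gamma-C2^{-k_0/2})2^{k/2}\right)\ge e^{\gamma_4L},\quad\gamma_4>0.$$

The left side is at most the product of the ratios of $k_0$ consecutive steps. One of these steps therefore satisfies the lower bound in (6.3). The upper bound is contained in (3.6). $\square$

## 7. The Scope of the Results.

Neither exponent in (4.1) can be lowered. By Theorem 5.1, elements of size $CL^{-2}$ in one interior ball make the ratio unbounded as $\alpha\to0$, however fine the mesh is elsewhere. By Theorem 6.1, along uniform meshes with $h\to0$ the ratio $R(\mathcal T_0,\mathcal T_k)$ is bounded if and only if $hL^3$ is bounded. Such uniform meshes therefore need at least of order $L^{3m}$ elements, whereas graded ones need only $O(L^{2m})$.

The lower bounds are counterexamples for the nonlinear CIP, so they restrict any relaxation theorem which covers exact data and a constant first guess. They do not contradict [3,4], which assert the existence of a sufficiently fine good refinement. The upper bounds are proved only in the limit of small contrast, and the required smallness may depend on $\alpha$ and $H$.

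In Theorems 5.1 and 6.1 the meshes are prescribed first and the coefficient is chosen afterwards. We do not claim that a particular marking rule produces these meshes for that coefficient. We also do not know the best amplification factor in Theorem 5.1 or the best exponent in (6.3).
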